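# Tuned hybrid estimators near a correct model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid estimator minimises a convex combination of two criteria, with the balance parameter chosen by cross-validation. Dæhlen, Hjort and Hobæk Haff (2026) show that it is asymptotically normal at the rate $n^{-1/2}$ around the best point on the population path. Their theory excludes a correctly specified model, where this path collapses to a point. We ask how well the best point can be estimated near such a model. The answer depends on the number $m$ of distinct eigenvalues of the Hessian of one criterion relative to the other. In dimension at least two, and over distributions with a unimodal risk curve, the minimax rate is $n^{-1/4}$ if $m=1$ and $n^{-1/(4m-2)}$ if $m\ge2$. Cross-validation attains it, with the optimal dependence on the size of the misspecification. Without unimodality, no estimator is uniformly consistent when $m\ge 2$. We also show that the existing normal confidence sets have worst-case coverage tending to zero, and construct a uniformly valid set whose diameter has the optimal order.

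## 1 Introduction

Consider two ways of fitting a parameter $\theta\in\mathbb R^p$ to data $Z_1,\dots,Z_n$, with criterion functions $\phi_0$ and $\phi_1$. For $\lambda\in[0,1]$, the hybrid estimator $\hat\theta(\lambda)$ minimises
$$
n^{-1}\sum_{i=1}^n\{(1-\lambda)\phi_0(Z_i,\theta)+\lambda\phi_1(Z_i,\theta)\}.\tag{1}
$$
A standard example combines a generative and a discriminative likelihood (Bouchard and Triggs, 2004). The balance parameter is chosen by cross-validating a third function $\psi$, such as the Brier score. The estimator $\hat\theta(\hat\lambda)$ then aims for the point of smallest risk on the population version of the path. We call this point the target.

Dæhlen, Hjort and Hobæk Haff (2026), henceforth DHH, prove that $\hat\theta(\hat\lambda)$ is asymptotically normal around the target, and they estimate its limiting variance. Their conditions fail when the model is correct, since the population path is then constant. In their Section S2 they note that the theory is therefore not fully model-agnostic, and argue informally that this matters little in practice.

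At a correct model the whole estimated path is within $O_p(n^{-1/2})$ of the truth. The rate is thus $n^{-1/2}$ both at the model and at every distribution covered by DHH. A hybrid, however, is used when the model is thought to be nearly correct. Is the target estimable at this rate uniformly over nearly correct models, and if not, at what rate?

Let $J_0$ and $J_1$ be the Hessians of the two expected criteria, and let $m$ be the number of distinct eigenvalues of $J_0^{-1}J_1$. For distributions with a unimodal risk curve within distance $r\ge n^{-1/2}$ of the model, we show that the minimax error is of exact order
$$
\omega_n(r)=r\,(r\sqrt n)^{-1/\kappa},\qquad \kappa=\max(2,\,2m-1).\tag{2}
$$
For fixed $r$ and $m=1,2,3,\dots$, the rates are $n^{-1/4},n^{-1/6},n^{-1/10},\dots$. Generically $m=p$. The lower bound uses only distributions at which the normal limit of DHH holds.

Section 2 describes the risk curves that occur near a correct model. Section 3 shows that cross-validation attains (2), and Section 4 that no estimator does better. Section 5 treats confidence sets. Section 6 gives two examples, one of which is the hybrid classifier simulated by DHH, where the rate is $n^{-1/6}$. Section 7 discusses limitations.

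### 1.1 Related work

The closest work is DHH. Their limit theorems, like those of Arcones (2005) and Mu, Chen and Ljung (2021), hold the distribution fixed. Hjort, McKeague and Van Keilegom (2018) study a hybrid likelihood under misspecification of size $n^{-1/2}$. In that regime (2) is still of order $n^{-1/2}$, so neither kind of asymptotics reveals the slower rates. We know of no earlier minimax result for the target of a tuned estimator.

Non-uniformity is familiar from inference after model selection (Leeb and Pötscher, 2006) and from weak identification (Dufour, 1997; Andrews and Cheng, 2012). Here $\lambda$ is unidentified at the model, but the target is identified there, and it is the estimation of the target that slows down.

Each of the mechanisms we use has a precedent. Degenerate minima give slow, non-normal limits (Eltzner and Huckemann, 2019). A constrained minimiser can move like the square root of a perturbation of the constraint set (Bonnans and Shapiro, 2000). Points with several nearest neighbours in a non-convex class cause trouble for empirical risk minimisation (Mendelson, 2008). Our contribution is to determine which degeneracies a hybrid must have near a correct model, and to prove that nothing worse occurs.

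The exponent $1/(4m-2)$ also governs mixtures with $m$ components (Heinrich and Kahn, 2018). The linearised hybrid path is the ridgeline of Ray and Lindsay (2005), along which Ray and Ren (2012) count the modes of a normal mixture by an eigenvalue argument. Stephenson et al. (2021) relate quasiconvexity of the cross-validation curve in ridge regression to flatness of the spectrum.

### 1.2 Notation and definitions

The data are i.i.d. from $F$, the set $\Theta\subset\mathbb R^p$ is compact and convex, and $p\ge2$. The training error and the leave-one-out criterion are
$$
\mathrm{TE}(\lambda)=n^{-1}\sum_i\psi\{Z_i,\hat\theta(\lambda)\},\qquad 
\mathrm{CV}(\lambda)=n^{-1}\sum_i\psi\{Z_i,\hat\theta_{(-i)}(\lambda)\}.
$$
We let $\hat\lambda$ be a measurable minimiser of either one over $[0,1]$.

Let $\theta_F(\lambda)$ minimise the expectation of (1), and call $R_F(\lambda)=\mathrm E_F\psi\{Z,\theta_F(\lambda)\}$ the risk curve. The set of targets is $\Theta_F^*=\{\theta_F(\lambda):\lambda\text{ minimises }R_F\}$. We write $\theta_F^*$ for its element when there is only one.

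The Euclidean norm is $|\cdot|$, and $\|\cdot\|_k$ is the $C^k$ norm on $\Theta$ or $[0,1]$. Fix a distribution $F_0$, representing the correct model, and put
$$
\mathcal F(r)=\{F\ll F_0:\ \mathrm E_{F_0}(dF/dF_0-1)^2\le r^2\}.
$$
We assume the following throughout.

- **(C1)** The function $f=(\phi_0,\phi_1,\psi)$ is infinitely differentiable in $\theta$. For every $k$, all moments of $\|f(Z,\cdot)\|_k$ are finite under $F_0$.
- **(C2)** The three components of $\mathrm E_{F_0}f(Z,\theta)$ have the same unique minimiser $\theta_0$, interior to $\Theta$. Their Hessians $J_0,J_1,W$ at $\theta_0$ are positive definite.
- **(C3)** With gradients evaluated at $(Z,\theta_0)$, the vector $\zeta=(\zeta_1,\zeta_2)$ given by
$$
\zeta_1=J_0^{-1}\nabla\phi_0-J_1^{-1}\nabla\phi_1,\qquad \zeta_2=\nabla\psi-WJ_0^{-1}\nabla\phi_0
$$
has a non-singular variance matrix under $F_0$.
- **(C4)** For some $r_0>0$, the matrix $J_0^{-1}J_1$, computed under $F$ at $\theta_F(0)$, has the same number $m$ of distinct eigenvalues for all $F\in\mathcal F(r_0)$.

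Condition (C2) describes the flat case in Section S2 of DHH. Condition (C3) says that the three criteria are genuinely different. It excludes $\psi=\phi_1$, where the target is simply $\theta_F(1)$. Condition (C4) is automatic if the eigenvalues at $F_0$ are simple, or if the Hessians of $\phi_0$ and $\phi_1$ are constant. We leave out $p=1$ because the path is then an interval, and the target is a Lipschitz function of its endpoints and the unconstrained risk minimiser.

Let $\mathcal U(r)$ consist of the $F\in\mathcal F(r)$ with a *unimodal* risk curve: for some $\lambda_F\in[0,1]$, the curve is non-increasing on $[0,\lambda_F]$ and non-decreasing on $[\lambda_F,1]$. This includes flat curves and boundary optima.

Let $\mathcal R(r)\subset\mathcal U(r)$ consist of the *regular* $F$: the derivative $R_F'$ has exactly one zero, this zero is interior, and $R_F''>0$ there. This is the setting of Corollary 1 and Theorem 5 of DHH.

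Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $f$, $\Theta$ and $F_0$. We decrease $r_0$ when necessary. Whenever $n$ and $r$ appear together, $n^{-1/2}\le r\le r_0$.

## 2 The shape of the risk curve

Near a correct model the path is short, so the criteria are almost quadratic along it. We should therefore expect the risk curve to be almost a rational function of $\lambda$. We first make this precise, for population and sample criteria at once.

Put $N=2p+5$ and $G_F=\mathrm E_Ff(Z,\cdot)$. By the Cauchy–Schwarz inequality, $\|G_F-G_{F_0}\|_N\le Cr$ on $\mathcal F(r)$, and each moment in (C1) is bounded uniformly over $\mathcal F(r_0)$.

Let $\mathcal G$ be a small $\|\cdot\|_N$-ball around $G_{F_0}$. For $G=(G_0,G_1,G_2)\in\mathcal G$, condition (C2) places the minimiser $\theta_G(\lambda)$ of $(1-\lambda)G_0+\lambda G_1$ inside a fixed ball on which all three Hessians are at least $cI$. In particular, it is unique. Define
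$$
R_G=G_2\circ\theta_G,\qquad g_G=\nabla G_2\circ\theta_G,\qquad T_G=(\theta_G,\theta_G',g_G),
$$
so that $R_G'=g_G^T\theta_G'$. We use the subscript $F$ when $G=G_F$.

Let $a=\theta_G(0)$, let $J_0,J_1,W$ denote the Hessians of $G_0,G_1,G_2$ at $a$, and set
$$
\delta=-J_1^{-1}\nabla G_1(a),\qquad b=\nabla G_2(a),\qquad M(\lambda)=\lambda\{(1-\lambda)J_0+\lambda J_1\}^{-1}J_1 .
$$
Thus $\delta$ measures the disagreement between the two fitting criteria, and $b$ the disagreement between the first criterion and the loss.

**Lemma 1.**

(a) *The maps $(G,\lambda)\mapsto T_G(\lambda)$ and $G\mapsto(J_0,J_1,W,\delta,b)$ have bounded derivatives up to order three. In particular, $|\theta_G-\theta_0|$, $|\theta_G'|$, $|g_G|$, $|\delta|$ and $|b|$ are at most $C\|G-G_{F_0}\|_N$.*

(b) *Uniformly over $\mathcal G$, with remainders measured in $\|\cdot\|_{2p+1}$,*
$$
\theta_G=a+M\delta+O(|\delta|^2),\tag{3}
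$$
$$
R_G-R_G(0)=b^TM\delta+\tfrac12\delta^TM^TWM\delta+O\{|\delta|^2(|b|+|\delta|)\}.\tag{4}
$$

*Proof.* The function $(1-\lambda)\nabla G_0(\theta)+\lambda\nabla G_1(\theta)$ is linear in $G$ and has bounded derivatives up to order $N-1$ in $(G,\theta,\lambda)$. Its derivative in $\theta$ has a bounded inverse. Part (a) follows from the implicit function theorem, since the five listed quantities vanish at $G_{F_0}$.

For (b), let $u(\lambda,d)$ be the small solution of
$$
(1-\lambda)\nabla G_0(a+u)+\lambda\{\nabla G_1(a+u)-\nabla G_1(a)-J_1d\}=0 .
$$
It has bounded derivatives up to order $N-1$. Moreover, $u(\lambda,0)=0$, $\partial_du(\lambda,0)=M(\lambda)$ and $\theta_G(\lambda)=a+u(\lambda,\delta)$. Expanding $u$ and its $\lambda$-derivatives in $d$ gives (3).

The second-order Taylor polynomial in $d$ of $G_2(a+u)-G_2(a)-b^Tu$ is $\frac12d^TM^TWMd$. The remainder is $O(|d|^3)$ in $\|\cdot\|_{2p+1}$. Together with (3), this gives (4). ∎

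The matrix $J_0^{-1}J_1$ is diagonalisable with positive eigenvalues. For $G=G_F$, write it as $\sum_{j=1}^m\gamma_j\Pi_j$, with distinct $\gamma_j$ and spectral projections $\Pi_j$. Then
$$
M=\sum_j\mu_j\Pi_j,\qquad \mu_j(\lambda)=\frac{\gamma_j\lambda}{1-\lambda+\gamma_j\lambda}.
$$
Each $\mu_j$ maps $[0,1]$ onto itself and has a positive derivative. For $j\ne k$, direct calculation gives $\mu_j\mu_k=(\gamma_k\mu_j-\gamma_j\mu_k)/(\gamma_k-\gamma_j)$. With $\delta_j=\Pi_j\delta$, the main term of (4) is therefore
$$
q_{x,y}=\sum_{j=1}^m(x_j\mu_j+y_j\mu_j^2),
$$
where
$$
y_j=\tfrac12\delta_j^TW\delta_j,\qquad x_j=b^T\delta_j+\sum_{k\ne j}\frac{\gamma_k}{\gamma_k-\gamma_j}\,\delta_j^TW\delta_k.\tag{5}
$$

There are $2m$ coefficients, which suggests that a minimum can be flat to order $2m$ but no further. It is not obvious that this order is compatible with the signs $y_j\ge0$. The next lemma settles both points.

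**Lemma 2.** *Let $\gamma_1,\dots,\gamma_m$ be distinct and positive.*

(a) *For every $\lambda_*\in[0,1]$, the linear map $(x,y)\mapsto(q_{x,y}'(\lambda_*),\dots,q_{x,y}^{(2m)}(\lambda_*))$ is invertible.*

(b) *For any $\lambda_1,\dots,\lambda_m\in(0,1)$, the function $\prod_j\{\mu_j-\mu_j(\lambda_j)\}^2$ equals a constant plus some $q_{x,y}$ with all $y_j>0$.*

*Proof.* In the variable $t=\lambda/(1-\lambda)$ we have $\mu_j=\gamma_jt/(1+\gamma_jt)$. By partial fractions, the functions $1,\mu_j,\mu_j^2$ form a basis for the rational functions of $t$ that are bounded at infinity and have poles only at the points $-1/\gamma_j$, of order at most two.

For (a), note that $q_{x,y}-q_{x,y}(\lambda_*)$ is a polynomial in $\lambda$ of degree at most $2m$, divided by $\prod_j(1-\lambda+\gamma_j\lambda)^2$. If the $2m$ derivatives vanish, this polynomial has a zero of order $2m+1$. Then $q_{x,y}$ is constant, so $(x,y)=0$.

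The product in (b) lies in the space just described. Comparing double poles shows that $y_j$ is the value of $\prod_{k\ne j}\{\mu_k-\mu_k(\lambda_k)\}^2$ at $t=-1/\gamma_j$. This is positive, since $\mu_k$ is one-to-one in $t$ and $\lambda_k$ corresponds to a positive $t$. ∎

**Lemma 3.** *For every $F\in\mathcal F(r_0)$ and every closed interval $I\subset[0,1]$ of length $s$,*
$$
\max_IR_F-\min_IR_F\ge c|\delta|^2s^{2m}.
$$
*If $m=1$, then $\mathcal U(r)=\mathcal F(r)$ for all $r\le r_0$.*

*Proof.* If $\delta=0$, the path is constant by (3). Otherwise let $A=|(x,y)|$, with $(x,y)$ as in (5). Since $\delta=\sum_j\delta_j$, we have $A\ge\max_jy_j\ge c|\delta|^2$. The remainder in (4) is thus $O(r_0A)$.

By (C4) and continuity, $(\gamma_1,\dots,\gamma_m)$ stays in a compact set of vectors with distinct positive entries. The inverse in Lemma 2(a) is therefore uniformly bounded. For small $r_0$ and all $\lambda$, it follows that
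$$
\max_{1\le k\le2m}|R_F^{(k)}(\lambda)|\ge cA,\qquad |R_F^{(2m+1)}(\lambda)|\le CA .
$$
Expand $R_F$ at the left endpoint of $I$ and rescale $I$ to $[0,1]$. All norms on polynomials of degree at most $2m$ are equivalent, so the oscillation of $R_F$ on $I$ is at least $cAs^{2m}-CAs^{2m+1}$. This proves the bound for $s$ below a fixed constant. For longer intervals, apply it to a subinterval.

If $m=1$, regard $R_F$ as a function of $\mu_1$. Its second derivative is $2y_1+O(r_0|\delta|^2)>0$, so it is unimodal. ∎

## 3 Cross-validation

The slope $R_F'=g_F^T\theta_F'$ is a product of two factors. Each is of size $O(r)$ and is estimated with error $O_p(n^{-1/2})$, so the error in the slope should be $O_p(r/\sqrt n)$. We verify this and then combine it with Lemma 3.

Let $\hat G=n^{-1}\sum_if(Z_i,\cdot)$, with leave-one-out versions $\hat G_{(-i)}$. Write $\hat T=(\hat\theta,\hat\theta',\hat g)$ and $\hat T_{(-i)}$ for the corresponding values of $T_G$. Put
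$$
\Delta=\|\hat G-G_F\|_N,\qquad L_i=1+\|f(Z_i,\cdot)\|_N,
$$
and let $E_n$ be the event that $\hat G$ and all $\hat G_{(-i)}$ lie in $\mathcal G$.

**Lemma 4.** *The following hold uniformly over $F\in\mathcal F(r)$.*

(a) *We have $\mathrm E\Delta^2\le C/n$ and $\Pr(E_n^c)\le C/n$. On $E_n$,*
$$
\|\hat T-T_F\|_0\le C\Delta,\qquad \|\hat T-\hat T_{(-i)}\|_0\le CL_i/n,
$$
$$
\|\mathrm{TE}'-R_F'\|_0\le C\Delta(r+\Delta),\qquad \|\mathrm{CV}'-\mathrm{TE}'\|_0\le Cn^{-2}\sum_iL_i^2 .
$$

(b) *There are i.i.d. mean-zero functions $\xi_i=\xi_F(Z_i,\cdot)$ with $\|\xi_i\|_1\le CL_i$ such that, on $E_n$,*
$$
\Big\|\hat T-T_F-n^{-1}\sum_i\xi_i\Big\|_1\le C\Delta^2,\qquad 
\|(n-1)(\hat T-\hat T_{(-i)})-\xi_i\|_1\le C(L_i\Delta+L_i^2/n).
$$
*For every $\lambda$, the last $2p$ coordinates of $\xi_i(\lambda)$ have variance matrix at least $cI$.*

*Remark.* The comparison of $\mathrm{CV}'$ with $\mathrm{TE}'$ is Lemma 2 of DHH, here in a form that is uniform in $F$.

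*Proof.* For $s>p$, Morrey's inequality bounds $\Delta^s$ by $C\sum_{|\alpha|\le N+1}\int_\Theta|\partial^\alpha(\hat G-G_F)|^s$. The Marcinkiewicz–Zygmund inequality then gives $\mathrm E\Delta^s\le C_sn^{-s/2}$.

Since $\hat G-\hat G_{(-i)}=\{f(Z_i,\cdot)-\hat G\}/(n-1)$, the event $E_n$ occurs whenever $\Delta$ and $\max_iL_i/n$ are below a small constant. Markov's inequality gives $\Pr(E_n^c)\le C/n$.

The first two bounds on $E_n$ follow from Lemma 1(a). The third follows from $\mathrm{TE}'=\hat g^T\hat\theta'$ and $|g_F|,|\theta_F'|\le Cr$. For the fourth, the $i$th summand $\nabla\psi(Z_i,\hat\theta_{(-i)})^T\hat\theta_{(-i)}'$ of $n\,\mathrm{CV}'$ differs from that of $n\,\mathrm{TE}'$ by at most $CL_i^2/n$.

For (b), let $\xi_i$ be the derivative of $G\mapsto T_G$ at $G_F$ in the direction $f(Z_i,\cdot)-G_F$. Both bounds are Taylor expansions justified by Lemma 1(a). At $F_0$, differentiation shows that the influence function of $(\delta,b)$ is $\zeta$, and that
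$$
\xi=(-J_0^{-1}\nabla\phi_0+M\zeta_1,\ \ M'\zeta_1,\ \ \zeta_2+WM\zeta_1).
$$
The matrix $M'$ is invertible, so (C3) gives the variance bound at $F_0$. The variance changes by $O(r)$ over $\mathcal F(r)$, which completes the proof. ∎

**Theorem 1.** *With $\omega_n(r)$ as in (2), the estimator tuned by CV or TE satisfies*
$$
\sup_{F\in\mathcal U(r)}\mathrm E_F|\hat\theta(\hat\lambda)-\theta_F^*|^2\le C\omega_n(r)^2 .
$$

*Remark.* The estimator uses neither $r$ nor $m$. The target is unique on $\mathcal U(r)$, since by Lemma 3 either $\lambda_F$ is unique or the path is constant.

*Proof.* Suppose that $\lambda\in[0,1]$ and $S\ge0$ satisfy
$$
R_F(\lambda)-R_F(\lambda_F)\le S|\lambda-\lambda_F|.\tag{6}
$$
Put $s=|\lambda-\lambda_F|$. By unimodality, the left side of (6) is the oscillation of $R_F$ between the two points. Lemma 3 gives $|\delta|^2s^{2m-1}\le CS$. Now use (3), together with $s\le1$, $|\delta|\le Cr$ and the definition of $\kappa$:
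$$
|\theta_F(\lambda)-\theta_F^*|^\kappa\le C|\delta|^\kappa s^\kappa\le C|\delta|^{\kappa-2}\,|\delta|^2s^{2m-1}\le Cr^{\kappa-2}S.\tag{7}
$$

On $E_n$, the minimiser $\hat\lambda$ satisfies (6) with $S=\|\mathrm{CV}'-R_F'\|_0$, or with the corresponding quantity for TE. Lemma 4 gives $\mathrm E(S;E_n)\le Cr/\sqrt n$. Since $2/\kappa\le1$, Jensen's inequality yields
$$
\mathrm E\{|\theta_F(\hat\lambda)-\theta_F^*|^2;E_n\}\le C(r^{\kappa-1}/\sqrt n)^{2/\kappa}=C\omega_n(r)^2 .
$$
The difference $\hat\theta(\hat\lambda)-\theta_F(\hat\lambda)$ and the event $E_n^c$ each contribute $O(1/n)$, and $1/n\le\omega_n(r)^2$. ∎

### 3.1 Averaging along the path

The rate $n^{-1/4}$ can be recovered for every $m$ by changing the procedure, and with it the target. As in stacking (Breiman, 1996), let $\hat\nu$ minimise
$$
\mathrm{CV}(\nu)=n^{-1}\sum_i\psi\Big(Z_i,\int\hat\theta_{(-i)}\,d\nu\Big)
$$
over probability measures on $[0,1]$. Let $\theta_F^{\mathrm{co}}$ minimise $\mathrm E_F\psi(Z,\cdot)$ over the convex hull of the population path. Its risk is no larger than that of the original target.

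**Proposition 1.** *We have $\sup_{F\in\mathcal F(r)}\mathrm E_F|\int\hat\theta\,d\hat\nu-\theta_F^{\mathrm{co}}|^2\le Cr/\sqrt n$.*

*Proof.* Work on $E_n$, and write $G=G_F$ and $\theta_\nu=\int\theta_F\,d\nu$. The convex hulls of the sample and population paths lie within $C(r+\Delta)$ of $\theta_0$. On that ball, $|\nabla G_2|\le C(r+\Delta)$ and $|\nabla(\hat G_2-G_2)|\le C\Delta$. Lemma 4 therefore gives, for every $\nu$,
$$
|\mathrm{CV}(\nu)-G_2(\theta_\nu)-(\hat G_2-G_2)(\theta_0)|\le C\Delta(r+\Delta)+Cn^{-2}\sum_iL_i^2=:S .
$$
Strong convexity of $G_2$ on the convex hull gives
$$
c|\theta_{\hat\nu}-\theta_F^{\mathrm{co}}|^2\le G_2(\theta_{\hat\nu})-G_2(\theta_F^{\mathrm{co}})\le2S .
$$
Take expectations as in Theorem 1. ∎

## 4 When no estimator does better

Theorem 1 allows for the worst curves of the form $q_{x,y}$. We now show that such curves occur in every neighbourhood of $F_0$, for every hybrid satisfying our conditions.

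**Theorem 2.** *Let $\tilde\theta$ be any estimator, possibly depending on $F_0$ and $r$.*

(a) *There is an $F\in\mathcal R(r)$ with $\Pr_F\{|\tilde\theta-\theta_F^*|\ge c\,\omega_n(r)\}\ge3/8$.*

(b) *If $m\ge2$, there is an $F\in\mathcal F(r)$ with $\Pr_F\{\operatorname{dist}(\tilde\theta,\Theta_F^*)\ge cr\}\ge3/8$.*

*Remark.* Every target is within $Cr$ of $\theta_0$. Part (b) therefore says that no amount of data improves the worst-case order of the trivial guess $\theta_0$. By Lemma 3 and Theorem 1, uniformly consistent estimation on a full neighbourhood $\mathcal F(r)$ is possible if and only if $J_0$ and $J_1$ are proportional.

We use Le Cam's two-point method (Tsybakov, 2009, Ch. 2). Suppose two distributions have target sets at distance at least $2d$, and the total variation distance $\mathrm{TV}$ between their $n$-samples is at most $1/4$. The events that $\tilde\theta$ is closer than $d$ to each of the two sets are disjoint. Hence, under one of the distributions, the error is at least $d$ with probability at least $3/8$.

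All our pairs come from one family. Let $\bar\zeta$ be a centred truncation of $\zeta$ such that $\mathrm E_{F_0}\zeta\bar\zeta^T$ is non-singular, which is possible by (C3). For the distributions $(1+u^T\bar\zeta)\,dF_0$, this matrix is the derivative of $u\mapsto(\delta,b)$ at zero.

By the inverse function theorem, we may index these distributions smoothly as $F_{\delta,b}$, with $(\delta,b)$ ranging over a neighbourhood of zero. We have $F_{\delta,b}\in\mathcal F\{C(|\delta|+|b|)\}$. Their densities with respect to $F_0$ exceed $1/2$, so Pinsker's inequality gives
$$
\mathrm{TV}(F_{\delta,b}^n,F_{\tilde\delta,\tilde b}^n)\le C\sqrt n\,(|\delta-\tilde\delta|+|b-\tilde b|).\tag{8}
$$
At $F_0$, choose an eigenvector $v_j$ of $J_0^{-1}J_1$ for each $\gamma_j$, normalised by $v_j^TWv_j=2$.

### 4.1 Curved paths

In this subsection, $\gamma_j$, $\mu_j$ and $W$ are evaluated at $F_0$. Given $x\in\mathbb R^m$ and $y\in(0,\infty)^m$, put $\bar\delta=\sum_j\sqrt{y_j}\,v_j$. The $v_j$ are linearly independent, so we can choose $\bar b$, smoothly in $(x,y)$, such that (5) holds for $(\bar\delta,\bar b)$.

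Under $F=F_{\varepsilon\bar\delta,\varepsilon\bar b}$, Lemma 1 gives $R_F-R_F(0)=\varepsilon^2q_{x,y}+O(|\varepsilon|^3)$, locally uniformly in $(x,y)$. The left side is infinitely differentiable in $(\lambda,\varepsilon,x,y)$. Consequently,
$$
\bar R(\lambda;\varepsilon,x,y)=\varepsilon^{-2}\{R_F(\lambda)-R_F(0)\}
$$
extends smoothly to $\varepsilon=0$, where it equals $q_{x,y}(\lambda)$.

Choose $v^*$ with $v^{*T}v_1=1$ and $v^{*T}v_j=0$ for $j>1$. For small $\varepsilon>0$, (3) gives, again locally uniformly in $(x,y)$,
$$
v^{*T}\theta_F'(\lambda)=\varepsilon\sqrt{y_1}\,\mu_1'(\lambda)+O(\varepsilon^2)\ge c\varepsilon.\tag{9}
$$

*Proof of Theorem 2(a) for $m\ge2$.* Let $\rho=\prod_j\{\mu_j-\mu_j(1/2)\}^2$, with coefficients $(x^0,y^0)$ from Lemma 2(b). Write $\mu_j-\mu_j(1/2)=(\lambda-1/2)k_j$, where $k_j>0$. Then
$$
\rho'=(\lambda-1/2)^{2m-1}h_0,\qquad h_0=2\Big(\prod_jk_j^2\Big)\sum_j\mu_j'/k_j>0\quad\text{on }[0,1].
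$$

By Lemma 2(a) and the implicit function theorem, we can choose $(x,y)$ near $(x^0,y^0)$, smoothly in small $(\varepsilon,\tau)$, such that the first $2m$ derivatives of $\bar R$ at $1/2$ are
$$
-\tau,\ 0,\ \dots,\ 0,\ \rho^{(2m)}(1/2).
$$
For this choice,
$$
\bar R'(\lambda)=-\tau+(\lambda-1/2)^{2m-1}h(\lambda;\varepsilon,\tau),\tag{10}
$$
where $h$ is smooth and $h(\cdot\,;0,0)=h_0$. Thus $c\le h\le C$ and $|h'|\le C$ for small $(\varepsilon,\tau)$.

Let $\varepsilon>0$ and $\tau\ne0$ be small. Then $\bar R'(0)<0<\bar R'(1)$. At any zero $\lambda=1/2+s$ of (10), the number $s$ has the sign of $\tau$ and satisfies $|s|\asymp|\tau|^{1/(2m-1)}$. At such a zero,
$$
\bar R''=s^{2m-2}\{(2m-1)h+sh'\}>0 .
$$
There is therefore exactly one zero, and $F$ is regular.

For a small constant $c_1$, take $\varepsilon=c_1r$ and $\tau=\pm c_1/(r\sqrt n)$. Both distributions belong to $\mathcal R(r)$. Their indices $(\delta,b)$, and hence their paths, differ by $O(\varepsilon|\tau|)$. By (8), $\mathrm{TV}\le Cc_1^2\le1/4$. By (9), the distance between their targets is at least
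$$
c\varepsilon|\tau|^{1/(2m-1)}-C\varepsilon|\tau| .
$$
Since $m\ge2$ and $|\tau|\le c_1$, the first term dominates. It is a constant multiple of $\omega_n(r)$. ∎

*Proof of Theorem 2(b).* This time, let $(x^0,y^0)$ be the coefficients of
$$
\rho=\{\mu_1-\mu_1(1/3)\}^2\prod_{j\ge2}\{\mu_j-\mu_j(2/3)\}^2,
$$
which vanishes exactly at $1/3$ and $2/3$. Add $\tau$ to $x_1^0$ and take $\varepsilon=c_1r$. Then
$$
\bar R=\rho-\rho(0)+\tau\mu_1+O(\varepsilon),\qquad \partial_\tau\bar R=\mu_1+O(\varepsilon).
$$
For small $\tau$ and $\varepsilon$, every minimiser lies in $I_1=[1/4,2/5]$ or $I_2=[3/5,3/4]$.

The difference $\min_{I_2}\bar R-\min_{I_1}\bar R$ is continuous in $\tau$ and is $O(\varepsilon)$ at $\tau=0$. It increases at a rate of at least $\mu_1(3/5)-\mu_1(2/5)-O(\varepsilon)\ge c$. Hence it changes sign at some $\tau_*=O(\varepsilon)$.

Take two values of $\tau$ on opposite sides of $\tau_*$. All minimisers lie in $I_1$ for one value, and in $I_2$ for the other. As both values approach $\tau_*$, the distance in (8) tends to zero. By (9), the target sets remain at distance at least $c\varepsilon$. ∎

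The slow rate also occurs at fixed distributions.

**Corollary 1.** *If $m\ge2$, then every $\mathcal U(r)$ contains an $F$ under which*
$$
n^{1/(4m-2)}\{\hat\theta(\hat\lambda)-\theta_F^*\}\overset d\to \operatorname{sign}(U)\,|U|^{1/(2m-1)}v,
$$
*where $U$ is standard normal and $v$ is a non-zero vector.*

*Proof.* Take $\tau=0$ and a small fixed $\varepsilon>0$ in (10). The risk curve is unimodal with unique minimiser $1/2$, so $\hat\lambda\to1/2$ in probability. The first-order condition and Lemma 4(a) give
$$
\varepsilon^2h(\hat\lambda)(\hat\lambda-1/2)^{2m-1}=-(\mathrm{TE}'-R_F')(\hat\lambda)+O_p(1/n).
$$
By Lemma 4(b), $\sqrt n(\mathrm{TE}'-R_F')=\sqrt n(\hat g^T\hat\theta'-g_F^T\theta_F')$ converges in $C[0,1]$ to a centred Gaussian process. Its variance at $1/2$ is positive, because $\theta_F'(1/2)\ne0$ by (9). Take the $(2m-1)$th root and expand $\theta_F$ at $1/2$. The term $\hat\theta-\theta_F=O_p(n^{-1/2})$ is negligible. ∎

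### 4.2 Short paths

There is a second obstruction, which requires no degenerate minimum. Suppose the path has length $\varepsilon$, and the gradient of the risk has size $\beta$ and is nearly perpendicular to the path. The risk then varies by $\varepsilon^2$ along the path. Moving one endpoint by an undetectable amount $n^{-1/2}$ changes the risk there by $\beta/\sqrt n$. The optimum therefore cannot be located when $\varepsilon^2\asymp\beta/\sqrt n$.

We give the construction for every $m$, since it is used again in Section 5. Let $l=\min(m,2)$. By (C4), the spectral projections are smooth in $(\delta,b)$. We can thus choose smooth vectors $v,w$, with $v=v_1$ at $F_0$, such that under $F_{\delta,b}$,
$$
Mv=\mu_1v,\qquad w^TM=\mu_lw^T,\qquad v^TWv=2,\qquad |w|=1,\qquad w^Tv=0 .
$$
For $m\ge2$, these are right and left eigenvectors for different eigenvalues. For $m=1$, every non-zero vector is an eigenvector, and we use $p\ge2$.

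By the implicit function theorem, the equations
$$
\delta=\varepsilon v+\eta w,\qquad b=\beta w-\tfrac12\varepsilon Wv\tag{11}
$$
have a solution $(\delta,b)$ that is smooth in small $(\varepsilon,\eta,\beta)$. Take $0<\varepsilon\le\beta$ and $\eta=\tau\varepsilon^2/\beta$, with $|\tau|\le1$. The resulting $F$ lies in $\mathcal F(C\beta)$. Substitution in (3) and (4) gives, in $\|\cdot\|_2$,
$$
\begin{aligned}
\varepsilon^{-1}(\theta_F-a)&=\mu_1v_1+O(\beta+\varepsilon/\beta),\\
\varepsilon^{-2}\{R_F-R_F(0)\}&=\mu_1^2-\mu_1+\tau\mu_l+O(\beta+\varepsilon/\beta).
\end{aligned}\tag{12}
$$
Here the $\mu_j$ may be evaluated at $F_0$, since this changes them by $O(\beta)$.

*Proof of Theorem 2(a) for $m=1$.* For a small constant $c_1$, take
$$
\beta=c_1r,\qquad \varepsilon=c_1^2(r/\sqrt n)^{1/2},\qquad \tau=\pm1/2 .
$$
The remainders in (12) are $O(c_1)$. Both risk curves therefore have a positive second derivative in $\mu_1$, with minima at $\mu_1=1/4+O(c_1)$ and $\mu_1=3/4+O(c_1)$. Both distributions belong to $\mathcal R(r)$.

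Since $|\eta|=c_1^3/(2\sqrt n)$, (8) gives $\mathrm{TV}\le1/4$. The two values of $a$ differ by $O(|\eta|)=O(c_1\varepsilon)$. By (12), the distance between the targets is $\varepsilon\{|v_1|/2+O(c_1)\}$, and $\varepsilon=c_1^2\omega_n(r)$. ∎

## 5 Confidence sets

### 5.1 When the normal approximation fails

Theorems 4 and 5 of DHH use a tuning-adjusted variance estimator when $\hat\lambda$ is interior. They use the ordinary sandwich estimator when the minimum is at an endpoint with non-zero slope. On a short path, sampling error can push $\hat\lambda$ to an endpoint although the true optimum is in the middle.

**Theorem 3.** *Let $r_n\sqrt n\to\infty$. For large $n$ there are $F_n\in\mathcal R(r_n)$ under which*
$$
\Pr(\hat\lambda=0)\to\tfrac12,\qquad \Pr(\hat\lambda=1)\to\tfrac12,\qquad \sqrt n\,|\hat\theta(\hat\lambda)-\theta_{F_n}^*|\overset{\Pr}\to\infty .
$$
*At every fixed nominal level, the Wald ellipsoid based on the variance estimators of DHH has coverage tending to zero.*

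*Proof.* In (11), take
$$
\eta=0,\qquad \beta=c_1\min(r_n,n^{-1/4}),\qquad \varepsilon=n^{-1/2}(\beta\sqrt n)^{1/4}.
$$
Then $\varepsilon\sqrt n\to\infty$, $\varepsilon/\beta\to0$ and $\varepsilon^2=o(\beta/\sqrt n)$. By (12), $F_n$ is eventually regular, and its target is at distance $\varepsilon\{|v_1|/2+o(1)\}$ from each end of the path.

Now apply Lemma 1 to $\hat G$, marking the resulting quantities with hats. We have $\hat\delta=O_p(\varepsilon)$, $\hat b=\beta w+O_p(\varepsilon)$ and $\hat M'=M'+O_p(n^{-1/2})$. Since $w^T\delta=0$, it follows that, uniformly in $\lambda$,
$$
\mathrm{TE}'(\lambda)=\hat b^T\hat M'(\lambda)\hat\delta+O_p(\varepsilon^2)=\beta\mu_l'(\lambda)\,w^T(\hat\delta-\delta)+o_p(\beta/\sqrt n).
$$
By Lemma 4(a), the same expansion holds for $\mathrm{CV}'$.

A Taylor expansion of $\delta$ in $G$ and Lyapunov's central limit theorem give $\sqrt n(\hat\delta-\delta)\overset d\to\mathrm N(0,\mathrm{Var}_{F_0}\zeta_1)$. This limit is non-degenerate by (C3). As $\mu_l'\ge c$, the slope of either criterion has a constant non-zero sign with probability tending to one. Each sign has limiting probability $1/2$.

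The estimator is thus within $O_p(n^{-1/2})$ of an end of the population path, and its error is of order $\varepsilon$. The ellipsoid uses the ordinary sandwich estimator and has diameter $O_p(n^{-1/2})=o_p(\varepsilon)$. ∎

### 5.2 A model-agnostic confidence set

The function $T_F$ is estimated regularly at every $F$, even when the target is not. We therefore construct a band for $T_F$ and retain each $\lambda$ that could be optimal given the band. This combines projection (Dufour, 1997) with the idea of retaining all candidates that are not significantly beaten (Hansen, Lunde and Nason, 2011).

The band uses the leave-one-out fits. Let $U_1,\dots,U_n$ be independent standard normal variables, independent of the data. Let $\hat c$ be the conditional $(1-\alpha)$-quantile of $\|\sum_iU_i(\hat T-\hat T_{(-i)})\|_0$. Define
$$
\hat S=\hat c\,(\|\hat\theta'\|_0+\|\hat g\|_0)+\hat c^2,
$$
$$
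\hat\Lambda=\{\lambda:\ \mathrm{TE}(\lambda)\le\mathrm{TE}(\tilde\lambda)+\hat S|\lambda-\tilde\lambda|\text{ for all }\tilde\lambda\in[0,1]\},
$$
$$
\hat{\mathcal C}=\{\theta:\ |\theta-\hat\theta(\lambda)|\le\hat c\text{ for some }\lambda\in\hat\Lambda\}.
$$
If any of these quantities is undefined, put $\hat{\mathcal C}=\Theta$.

**Theorem 4.** *Let $0<\alpha\le1/4$ and $n^{-1/2}\le r_n\le r_0$.*

(a) *We have $\liminf_n\inf_{F\in\mathcal F(r_0)}\Pr_F(\Theta_F^*\subset\hat{\mathcal C})\ge1-\alpha$.*

(b) *The diameter of $\hat{\mathcal C}$ is $O_p\{\omega_n(r_n)\}$, uniformly over $\mathcal U(r_n)$. It is $O_p(n^{-1/2})$ at each fixed $F\in\mathcal F(r_0)$ that is regular or has a constant path.*

(c) *Any confidence set with asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal R(r_n)$, has diameter at least $c\,\omega_n(r_n)$ with probability at least $1/4-o(1)$ under some $F_n\in\mathcal R(r_n)$.*

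*Remark.* Part (a) allows flat curves, boundary optima, degenerate minima and ties.

*Proof.* Take any sequence $F_n\in\mathcal F(r_0)$. The covariance kernels of the $\xi_i$ in Lemma 4 are bounded and uniformly Lipschitz. Every subsequence therefore has a further subsequence along which they converge uniformly, and we argue along such a subsequence.

The process $n^{-1/2}\sum_i\xi_i$ has a bounded second moment in the Sobolev space $H^1[0,1]$, which embeds compactly in $C[0,1]$. It is therefore tight. By Lyapunov's theorem, it converges to a centred Gaussian process $X$, which is non-zero by Lemma 4(b).

Conditionally on the data, $n^{-1/2}\sum_iU_i\xi_i$ is Gaussian. Its second moment in $H^1$ is $O_p(1)$, and its covariances converge in probability to those of $X$. It thus converges conditionally in law to $X$, in probability.

By Lemma 4(b), these two limits also hold for $\sqrt n(\hat T-T_{F_n})$ and $\sqrt n\sum_iU_i(\hat T-\hat T_{(-i)})$, respectively. For the latter, the conditional second moment of the error in $H^1$ is at most $Cn^{-1}\sum_i(L_i\Delta+L_i^2/n)^2=o_p(1)$.

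The distribution function of $\|X\|_0$ is positive and log-concave on $(0,\infty)$, and hence continuous there. It vanishes at zero, and it is strictly increasing because the support of $X$ is a non-trivial linear space. It follows that $\sqrt n\,\hat c$ converges in probability to its $(1-\alpha)$-quantile. Since the sequence $F_n$ was arbitrary, we have, uniformly over $\mathcal F(r_0)$,
$$
\hat c=O_p(n^{-1/2}),\qquad \Pr\nolimits_F(\|\hat T-T_F\|_0\le\hat c)\to1-\alpha .
$$
On the last event, $\|\mathrm{TE}'-R_F'\|_0\le\hat S$. Every minimiser of $R_F$ then belongs to $\hat\Lambda$, and every target belongs to $\hat{\mathcal C}$. This proves (a).

For (b), each $\lambda\in\hat\Lambda$ satisfies (6) with $S=\hat S+\|\mathrm{TE}'-R_F'\|_0=O_p(r_n/\sqrt n)$. The uniform bound follows from (7) and Lemma 4(a). At a fixed regular $F$, there is a $c_F>0$ with $R_F(\lambda)-R_F(\lambda_F)\ge c_F(\lambda-\lambda_F)^2$. Then (6) shows that $\hat\Lambda$ has diameter $O_p(n^{-1/2})$. If the population path is constant, the whole estimated path has diameter $O_p(n^{-1/2})$.

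For (c), use the pair from Theorem 2(a). Under either distribution, the set contains both targets with probability at least $1-2\alpha-1/4-o(1)$. ∎

## 6 Examples

### 6.1 Discriminant analysis and logistic regression

In their Section S2, DHH simulate the hybrid of linear discriminant analysis and logistic regression with one covariate, tuned by the Brier score. We determine its rate when the classes are equally likely and $X$ is $\mathrm N(-k,1)$ given $Y=0$ and $\mathrm N(k,1)$ given $Y=1$, for any $k>0$.

Let $\theta$ be the logistic intercept and slope, so that $\theta_0=(0,2k)$. The generative criterion $\phi_0$ also contains two nuisance parameters, the midpoint of the class means and the variance. We work on a small parameter set and profile these out.

By the implicit function theorem, profiling is a twice differentiable map from $C^{N+3}$ to $C^N$ near the expected criterion, with bounded derivatives. It also preserves smooth dependence on finite-dimensional parameters. Our proofs therefore apply after composition with this map. The matrix $J_0$ becomes the profile information, and $-\nabla\phi_0$ the efficient score. Conditions (C1) and (C2) hold.

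Let $\pi(x)=(1+e^{-2kx})^{-1}$. The two components of the efficient score are linearly independent polynomials in $(x,y)$. The logistic and Brier gradients are constant multiples of $(y-\pi)(1,x)$ and $(y-\pi)\pi(1-\pi)(1,x)$. Since $\pi$ is transcendental over the rational functions of $x$, these six functions are linearly independent. This gives (C3).

The eigenvalues of $J_0^{-1}J_1$ are relative efficiencies of logistic regression, of the kind studied by Efron (1975). The delta method and symmetry give
$$
J_0^{-1}=4\operatorname{diag}(1+k^2,\,1+2k^2),\qquad J_1\propto\operatorname{diag}(1,\mathrm EV^2),
$$
where $V$ has density proportional to $e^{-x^2/2}/\cosh(kx)$.

Put $s=\mathrm E\{kV\tanh(kV)\}$ and $t=\mathrm E\tanh^2(kV)$. Integration by parts gives $\mathrm EV^2=1-s$ and $s=k^2(1-2t)$. Since $t<s$, we obtain $s>k^2/(1+2k^2)$, that is,
$$
(1+2k^2)\,\mathrm EV^2<1+k^2 .
$$
The two eigenvalues are distinct, so (C4) holds with $m=2$. The minimax rate over $\mathcal U(r)$ is $r^{2/3}n^{-1/6}$, and no estimator is uniformly consistent over $\mathcal F(r)$.

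### 6.2 Ordinary and weighted least squares

Let $Y=X^T\theta_0+e$, where $X\sim\mathrm N(0,I_p)$ and $e\sim\mathrm N(0,1)$ are independent. Let $\phi_0$, $\phi_1$ and $\psi$ be squared errors with weights $1$, $\exp(-\sum_jjx_j^2/2)$ and $\exp(-|x|^2/2)$. This is a hybrid of ordinary and weighted least squares, tuned for prediction under a shifted covariate distribution.

Conditions (C1) and (C2) are immediate. The $3p$ products of a weight and a coordinate of $x$ are linearly independent, which gives (C3). The matrix $J_0^{-1}J_1$ is proportional to $\operatorname{diag}\{1/2,\dots,1/(p+1)\}$, so $m=p$. With five covariates and fixed $r$, the minimax rate over $\mathcal U(r)$ is $n^{-1/18}$.

## 7 Concluding remarks

We have found the minimax rate for the target of a tuned hybrid estimator near a correct model. Cross-validation attains this rate, so the difficulty lies in the target itself. The slow rates concern inference about the parameter. By (6) and Lemma 4, the excess population risk $R_F(\hat\lambda)-\min R_F$ is $O_p(r/\sqrt n)$ throughout $\mathcal F(r)$.

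The results have some limitations. They cover one tuning parameter, smooth criteria and a fixed dimension. The constants depend on the gaps between the eigenvalues, and (C4) excludes a multiple eigenvalue that splits under misspecification. We do not know the rate in that case. Finally, the set in Theorem 4 has the optimal order of diameter, but it is conservative. We have not tried to make it agree with the ellipsoid of DHH at regular distributions.

## References

Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. *Econometrica* 80.

Arcones, M. A. (2005). Convergence of the optimal M-estimator over a parametric family of M-estimators. *Test* 14.

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

Bouchard, G. and Triggs, B. (2004). The tradeoff between generative and discriminative classifiers. *COMPSTAT 2004*.

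Breiman, L. (1996). Stacked regressions. *Machine Learning* 24.

Dæhlen, I., Hjort, N. L. and Hobæk Haff, I. (2026). The asymptotic effect of tuning parameters. arXiv:2603.27679.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65.

Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. *Journal of the American Statistical Association* 70.

Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Annals of Statistics* 47.

Hansen, P. R., Lunde, A. and Nason, J. M. (2011). The model confidence set. *Econometrica* 79.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2018). Hybrid combinations of parametric and empirical likelihoods. *Statistica Sinica* 28. arXiv:2602.18651.

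Leeb, H. and Pötscher, B. M. (2006). Can one estimate the conditional distribution of post-model-selection estimators? *Annals of Statistics* 34.

Mendelson, S. (2008). Lower bounds for the empirical minimization algorithm. *IEEE Transactions on Information Theory* 54.

Mu, B., Chen, T. and Ljung, L. (2021). On the asymptotic optimality of cross-validation based hyper-parameter estimators for regularized least squares regression problems. arXiv:2104.10471.

Ray, S. and Lindsay, B. G. (2005). The topography of multivariate normal mixtures. *Annals of Statistics* 33.

Ray, S. and Ren, D. (2012). On the upper bound of the number of modes of a multivariate normal mixture. *Journal of Multivariate Analysis* 108.

Stephenson, W. T., Frangella, Z., Udell, M. and Broderick, T. (2021). Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. *Advances in Neural Information Processing Systems* 34.

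Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
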